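# A Hsu–Robbins–Erdős theorem for the cross-validatory window estimate of a Lipschitz regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $Y=r(X)+e$, where $X$ has a density on $[0,1]$ lying between two positive constants, $r$ is Lipschitz, and $e$ is centred, nondegenerate and independent of $X$. Let $\hat r_n$ be the window estimate whose bandwidth minimizes the untrimmed leave-one-out sum of squares over all $h>0$. At any point where $r(x)\ne0$, we prove that $\hat r_n(x)\to r(x)$ completely if and only if $Ee^2<\infty$. More generally, for $p\ge2$, the series $\sum n^{p-2}P(|\hat r_n(x)-r(x)|>t)$ converges for all $t>0$ if and only if $E|e|^p<\infty$. These are the moment conditions of a sample mean. No nonrandom bandwidth tending to zero gives complete convergence for all errors of finite variance, and cross-validation confined to bandwidths of order $n^{-1/5}$ gives it exactly when $E|e|^{9/4}<\infty$.

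**Key words and phrases:** Cross-validation, window estimate, complete convergence, Baum–Katz theorem, heavy tails.

**Classification:** 62G08, 62G20, 60F15

---

## 1. Introduction

Let $(X,Y)$, $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed, and let $r(x)=E(Y\mid X=x)$. The window estimate of Nadaraya (1964) and Watson (1964) is

$$r_n(x;h)=\sum_{j=1}^nY_j\,1_{\{|X_j-x|\le h/2\}}\Big/\sum_{j=1}^n1_{\{|X_j-x|\le h/2\}},\tag{1.1}$$

with the value $0$ when the window is empty. Write $r_{n,i}$ for the same estimate computed without the $i$th observation, and put

$$Q(h)=\sum_{i=1}^n\big(Y_i-r_{n,i}(X_i;h)\big)^2 .\tag{1.2}$$

This function takes finitely many values. Let $\hat h$ be any measurable minimizer of $Q$ over $h>0$. The *cross-validatory estimate* is $\hat r_n(x)=r_n(x;\hat h)$.

A sequence $Z_n$ converges *completely* to $z$ if $\sum_nP(|Z_n-z|>t)<\infty$ for every $t>0$. By the theorem of Hsu and Robbins (1947) and Erdős (1949), sample means converge completely if and only if the variance is finite. We shall use the following extension, due to Baum and Katz (1965). For centred i.i.d. variables $e_j$, put $\varphi_t(y)=P(\sup_{m\ge y}|e_1+\dots+e_m|/m>t)$. Then, for $p\ge2$,

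$$E|e_1|^p<\infty\iff\sum_m m^{p-2}\varphi_t(m)<\infty\quad\text{for all }t>0.\tag{1.3}$$

A window estimate averages only about $nh$ observations, so one expects it to need more moments than a sample mean. One might expect a bandwidth chosen by least squares to need more still. We ask which moments $\hat r_n(x)$ really needs, and find that they are exactly those of (1.3).

## 2. Discussion and results

Collomb, Sarda and Vieu (1985) prove that $\hat r_n(x)\to r(x)$ in probability for bounded $Y$ and a smooth model. Their summary defines $\hat h$ by minimization over all $h>0$. Their theorem, which rests on Hall (1984), restricts the search to

$$\zeta n^{-1/5}\le h\le\lambda n^{-1/5}.\tag{2.1}$$

They point to almost sure and complete convergence as directions for further work. We shall see that the restriction (2.1) changes the condition for complete convergence.

Other classical results on cross-validation concern averaged or integrated errors. Wong (1983) treats an equispaced design with four moments, and Li (1984) treats nearest neighbours. Härdle and Marron (1985) assume all moments and a restricted range of bandwidths. Györfi et al. (2002, Chapter 8) take bounded responses and finitely many bandwidths.

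For nonrandom bandwidths, Greblicki, Krzyżak and Pawlak (1984) obtain complete pointwise convergence when $Y$ is bounded. Einmahl and Mason (2005) obtain almost sure convergence uniformly over a range of bandwidths, assuming a moment of order greater than two. Their result applies to any selector lying in that range, and so makes no use of how the selector reacts to the data. We know of no earlier necessary and sufficient moment condition for complete convergence of a cross-validated estimate.

Our hypotheses are as follows.

(i) $X$ takes values in $[0,1]$ and has there a density $f$ with $0<f_0\le f\le f_1<\infty$.

(ii) $Y=r(X)+e$, where $r$ is Lipschitz, $e$ is independent of $X$, $E|e|<\infty$, $Ee=0$ and $P(e=0)<1$.

(iii) $x\in[0,1]$ and $r(x)\ne0$.

Put $e_j=Y_j-r(X_j)$, $\bar F(y)=P(|e|>y)$ and $\pi_n(t)=P(|\hat r_n(x)-r(x)|>t)$.

**Theorem 1.** *Assume (i)–(iii) and let $p\ge2$. Then*

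$$E|e|^p<\infty\iff\sum_nn^{p-2}\pi_n(t)<\infty\quad\text{for all }t>0 .$$

*In particular, $\hat r_n(x)\to r(x)$ completely if and only if $Ee^2<\infty$.*

This follows from bounds on $\pi_n(t)$ itself. They involve the variable
$$V=\max\{|e_1|,\ \min(e_1^2,e_2^2)\}.$$

**Theorem 2.** *Assume (i)–(iii). The following statements hold for large $n$, with positive constants $c,C$ independent of $n$.*

*(a) If $Ee^2<\infty$, then for every $t>0$ and $q\ge1$,*
$$\pi_n(t)\le C\,E\big[V\min(1,V/n)^q\big].\tag{2.2}$$

*(b) If $0<t<|r(x)|$, then*
$$\pi_n(t)\ge c\,n\bar F(Cn).\tag{2.3}$$
*If moreover $Ee^2<\infty$, then*
$$\pi_n(t)\ge c\,n\sup_{y\ge C\sqrt n}P(y<|e|\le2y)^2.\tag{2.4}$$

*(c) If $0<t<|r(x)|$, $Ee^2<\infty$ and $\bar F$ is regularly varying with index $-p\le-2$, then*
$$\pi_n(t)\asymp n\bar F(n)+n\bar F(\sqrt n)^2.\tag{2.5}$$

A bandwidth whose order is prescribed in advance cannot satisfy Theorem 1.

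**Proposition.** *Assume (i)–(iii). Let $h_n\to0$ be nonrandom, with $k_n=nh_n\to\infty$. Let $\tilde h_n$ be any random bandwidth in $[\zeta h_n,\lambda h_n]$, where $0<\zeta\le\lambda$ are fixed.*

*(a) For every $t>0$ and large $n$, $P(|r_n(x;\tilde h_n)-r(x)|>t)\ge c\,k_n\bar F(Ck_n)$.*

*(b) If $h_n=n^{-1/5}$, then $r_n(x;\tilde h_n)\to r(x)$ completely if and only if $E|e|^{9/4}<\infty$.*

*(c) For each sequence $(h_n)$ as above, there is a symmetric error law of finite variance for which complete convergence fails.*

If $nh_n\not\to\infty$, the window is empty with probability bounded below along a subsequence. Hence no nonrandom $h_n\to0$ gives complete convergence for all errors of finite variance.

*Remark on outliers.* The sensitivity of least squares cross-validation to outliers has motivated robust criteria; see Leung (2005). Here that sensitivity is useful. Suppose $\bar F(y)\sim y^{-p}$ with $p>2$, and let $0<t<|r(x)|$. Then $\pi_n(t)\asymp n^{1-p}$, whereas every bandwidth satisfying (2.1) has error probability at least $cn^{4(1-p)/5}$.

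Informally, an error of size $y$ spoils the estimate when the window holds $k=O(y)$ points. That error also adds about $y^2/k$ to $Q$, which drives $k$ far above $y$. This protection fails when one error is of order $n$. It also fails when two errors of order $\sqrt n$ lie side by side and predict each other. These two events give the two terms of (2.5). The second dominates, for example, when $\bar F(y)\sim y^{-p}\log y$ with $p>2$.

*Remark on the hypotheses.* Condition (iii) is tied to the value $0$ given to empty windows; the proof of (2.2) uses only $r\not\equiv0$. Collomb, Sarda and Vieu allow the error law to depend on $X$, and restrict the sum (1.2) to an interval $A$ inside the support. We treat neither extension.

## 3. Proofs

Separating a few large errors from a concentrated remainder is the method of Erdős (1949) and of Fuk and Nagaev (1971). The main new step is Lemma 3, which describes how the minimizer of $Q$ responds to the large errors.

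### 3.1. Preliminary results

Fix $q\ge1$, and call an event *negligible* if its probability is $O(n^{-q})$. Constants $c,C$ may depend on the model, on $x$ and on $q$. Throughout, $n$ is large and $\ell=(\log n)^2$. For vectors, $|\cdot|$ is the Euclidean norm.

Nothing changes with $h$ beyond $h=2$, so we take $h\le2$. The *scale* of $h$ is the least $k\in\{1,2,4,\dots\}$ with $nh\le k$. Thus $k<4n$. Two distinct indices $i,j$ are *close* at scale $k$ if $|X_i-X_j|\le k/n$.

**The criterion as a quadratic form.** Call $i\ne j$ *neighbours* if $|X_i-X_j|\le h/2$. Let $\nu_i$ be the number of neighbours of $i$, and call $i$ *isolated* if $\nu_i=0$. Put $S_{ij}=1/\nu_i$ for neighbours and $S_{ij}=0$ otherwise. With $\rho=(r(X_j))_j$, define

$$G=S^TS-S-S^T,\qquad d_j=G_{jj}=\sum_iS_{ij}^2,\qquad b=S\rho-\rho,\qquad g=S^Tb-b .$$

Let $\mathbf Y$ and $\mathbf e$ be the vectors of responses and errors. Then

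$$Q(h)=|\mathbf Y|^2+\mathbf Y^TG\mathbf Y=|\mathbf e|^2+D(h),\qquad D(h)=|b|^2+2\langle g,\mathbf e\rangle+\mathbf e^TG\mathbf e.\tag{3.1}$$

The row sums of $S$ are at most $1$. Its column sums are at most $2$: if $j$ has $m$ neighbours on one side, each of them has at least $m$ neighbours. Hence

$$|G_{ij}|\le4\max S\le4,\qquad\sum_j|G_{ij}|\le5.\tag{3.2}$$

Also, $G_{ij}=0$ if $|X_i-X_j|>h$ or if $j$ is isolated. Since $r$ is Lipschitz,

$$|b_j|+|g_j|\le Ck/n\ \text{ if $j$ is not isolated},\qquad g_j=-b_j=r(X_j)\ \text{ otherwise}.\tag{3.3}$$

**The design.** At scale $k$, divide $[0,1]$ into $\lceil8n/k\rceil$ equal cells. Their length lies between $k/(12n)$ and $k/(8n)$. For $k\ge2$, a window of scale $k$ contains the cell of its centre.

Let $\tau_j$ be the number of sample points in the boundedly many cells meeting $[X_j-k/n,X_j+k/n]$. Call $j$ *regular* if $k\ge2$ and each of these cells contains between $c_0k+1$ and $f_1k$ points, where $c_0=f_0/50$. Binomial tail bounds and the Cauchy–Schwarz inequality give, for every $a\ge0$,

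$$E\big[\tau_1^a\,1_{\{1\text{ irregular}\}}\mid X_1,X_2\big]\le C_ae^{-ck}.\tag{3.4}$$

If $i=j$ or $i$ is a neighbour of $j$, then $\nu_i\le\tau_j$. If in addition $j$ is regular, then $\nu_i\ge c_0k$. Therefore

$$\begin{aligned}&d_j\ge\tau_j^{-2}&&\text{if $j$ is not isolated},\\&d_j\ge c/k\ \text{ and }\ \max_i|G_{ij}|\le C/k&&\text{if $j$ is regular}.\end{aligned}\tag{3.5}$$

**Lemma 1.** *There is an event $\Omega_0$, depending only on the design and having negligible complement, on which the following hold for every $h$, of scale $k$.*

*(a) If $k\ge\ell$, every cell contains between $c_0k+1$ and $f_1k$ points, so every index is regular. If $k<\ell$, every cell contains at most $C\ell$ points.*

*(b) $|G_{ij}|\le C\ell/k$ and $\sum_iG_{ij}^2\le C\ell/k$. If $j$ is not isolated, $d_j\ge c/(\ell^2k)$.*

*(c) $|b|^2+\operatorname{tr}G\ge cn/k$.*

*Proof.* Part (a) follows from binomial tail bounds and a union bound. Part (b) follows from (a), (3.2) and (3.5).

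For (c), let $n_1,n_2,\dots$ be the cell counts. Then $\sum_i(\nu_i+1)\le C\sum_mn_m^2$. If $k\ge\ell$, this is at most $Cnk$ by (a). If $k<\ell$, the variable $\sum_m\min(n_m,C\ell)^2$ has mean at most $Cnk$, and it changes by $O(\ell)$ when one point is moved. McDiarmid's (1989) inequality and (a) give the same bound outside a negligible event.

Fix an interval $I\subset[0,1]$ on which $|r|\ge|r(x)|/2$. Outside a negligible event it contains at least $cn$ points. Since $\operatorname{tr}G=\sum_{\nu_i>0}1/\nu_i$, (3.3) and the Cauchy–Schwarz inequality give

$$|b|^2+\operatorname{tr}G\ge c\sum_{X_i\in I}\frac1{\nu_i+1}\ge\frac{cn^2}{\sum_i(\nu_i+1)}\ge\frac{cn}k.\qquad\square$$

**The errors.** For the rest of §3.1 assume $\sigma^2=Ee^2<\infty$. Put

$$M=\max_j|e_j|,\qquad R^2=n+|\mathbf e|^2 .$$

For $h$ of scale $k$, put

$$N=\max(n,k^2),\qquad L=n^{-1/20}\sqrt N,\qquad B=\{j:|e_j|>L\},$$
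$$v_j=e_j1_{\{j\in B\}},\qquad H=\sum_jd_jv_j^2 .$$

Let $\mu$ and $\sigma_k^2$ be the mean and variance of $e$ given $|e|\le L$. Then $|\mu|\le C/L$ and $\sigma^2/2\le\sigma_k^2\le2\sigma^2$. Note also that $N/k\ge\sqrt n$ and $\sqrt k\le L$.

**Lemma 2.** *There are a constant $J\ge1$, numbers $\varepsilon_n\to0$, and an event $\Omega\subset\Omega_0$ with negligible complement, on which the following hold for every $h$, of scale $k$.*

*(a) The set $B$ has at most $n^{1/5}$ elements, and at most $J$ of them are close to another element of $B$. At most $J$ errors exceed $n^{3/5}$ in absolute value. Moreover, $\sum_{j\notin B}e_j^2\le Cn+\ell L^2$.*

*(b) We have*
$$\big|D(h)-|b|^2-\sigma_k^2\operatorname{tr}G-2\langle g,v\rangle-v^TGv\big|\le\varepsilon_n(N/k+H).$$

*(c) If $k\ge\sqrt n$, the window at $x$ is nonempty, and the average of its errors is at most $CM/k+\varepsilon_n$ in absolute value.*

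*Proof of (a).* The size of $B$ is binomial with mean at most $\sigma^2n^{1/10}$. The probability that $B$ contains $m$ disjoint close pairs is at most

$$\big(n^2\bar F(L)^2\cdot2f_1k/n\big)^m\le(Cn^{-3/10})^m .$$

If at least $3m$ elements of $B$ have a close partner in $B$, pairing consecutive points produces $m$ such pairs. The probability that $m$ errors exceed $n^{3/5}$ is at most $(\sigma^2n^{-1/5})^m$. Take $m$ large and sum over the $O(\log n)$ scales. The last assertion follows from Bernstein's inequality.

*Proof of (b).* Fix $k$. Condition on the design, on $B$ and on $v$, assuming $\Omega_0$ and the two assertions about $B$ in (a). Write $\mathbf e=v+w+u$, where $w_j=\mu1_{\{j\notin B\}}$. The $u_j$ are conditionally independent, centred and bounded by $2L$. They have variance $\sigma_k^2$ off $B$ and vanish on $B$. For any vector $a$ fixed by the conditioning, Bernstein's inequality gives

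$$|\langle a,u\rangle|\le\ell\,(|a|+L\|a\|_\infty)\tag{3.6}$$

except with probability $2e^{-c\ell}$. There are at most $n^2$ different matrices $S$, so we may use such bounds for all $h$ at once. We estimate in turn the remaining terms of (3.1).

First, by (3.6),
$$|\langle g,w+u\rangle|\le C\|g\|_\infty(n/L+\ell\sqrt n+\ell L)\le C\ell n^{19/20}\|g\|_\infty .$$
By (3.3), $\|g\|_\infty\le Ck/n$ if $k\ge\ell$, and $\|g\|_\infty\le C$ otherwise. In both cases the bound is $o(N/k)$.

Next, $\|Gw\|_\infty\le C/L$. Hence $|w^TGw|\le Cn^{1/10}$ and $|\langle Gw,u\rangle|\le C\ell n^{1/20}$. Both are $o(N/k)$.

Let $T$ be the sum of $v_j^2$ over the indices that are not isolated. Lemma 1(b) gives $T\le C\ell^2kH$. By (a), each row of $G$ has at most $2J$ nonzero entries in the columns of $B$. Thus
$$\|Gv\|_\infty\le C\ell\sqrt T/k,\qquad|Gv|^2\le C\ell T/k,\qquad\|Gv\|_1\le5n^{1/10}\sqrt T .$$
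It follows that
$$|\langle Gv,w+u\rangle|\le C\ell^2L\sqrt T/k\le C\ell^3n^{-1/20}\sqrt{HN/k}.$$

It remains to treat $u^TGu$. By Bernstein's inequality, its diagonal part differs from $\sigma_k^2\sum_{j\notin B}d_j$ by at most $C\ell^2L(\sqrt n+L)/k$. Also, $\sum_{j\in B}d_j\le C\ell n^{1/5}/k$.

The off-diagonal part is $2\sum_ju_jZ_j$, where $Z_j=\sum_{i<j}G_{ij}u_i$. By (3.6), all the $|Z_j|$ are at most $z=C\ell^2L/k$. The martingale with increments $u_jZ_j1_{\{|Z_j|\le z\}}$ has increments bounded by $2Lz$ and predictable variation at most $Cnz^2$. By Freedman's (1975) inequality, its final value is at most $\ell z(\sqrt n+L)$ in absolute value, except with probability $2e^{-c\ell}$.

Since $L(\sqrt n+L)\le2n^{-1/20}N$, part (b) holds with $\varepsilon_n=C\ell^3n^{-1/20}$.

*Proof of (c).* The window contains between $ck$ and $Ck$ points, at most $J$ of which belong to $B$. Apply (3.6) to the indicator vectors of the at most $n$ nonempty windows at $x$, and use $L=n^{-1/20}k$ and $|\mu|\le C/L$. $\square$

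On $\Omega$, Lemma 2(a) implies

$$\|v\|_1\le JM+n^{4/5},\qquad R\le C(M+n^{7/10}).\tag{3.7}$$

For the second inequality, use the set $B$ of scale $1$.

**The selected bandwidth.** Given $t\in(0,1]$ and $\eta\in(0,1)$, consider the following events.

- $E_0$: $M>\eta n$.
- $E_1$: at some scale $k$, an irregular index $j$ has $|e_j|>\eta n/k$.
- $E_2$: at some scale $k$, there are close indices $i,j$, with $j$ irregular, such that $k\tau_j^2\min(e_i^2,e_j^2)>\eta n$.
- $P_k$: there are indices $i,j$, close at scale $k$, such that $\min(e_i^2,e_j^2)>\eta\max(n,k^2)$.
- $U_k$: some window of scale $k$ at $x$ is empty, or has an average error exceeding $t/2$ in absolute value.

**Lemma 3.** *For each $t\in(0,1]$ there is $\eta>0$ such that, for large $n$,*

$$\Omega\cap\{|\hat r_n(x)-r(x)|>t\}\subset E_0\cup E_1\cup E_2\cup\bigcup_k(P_k\cap U_k).$$

*Proof.* Work on $\Omega$, outside $E_0\cup E_1\cup E_2$. We choose successively $\Lambda\ge1$ large, $\Lambda'\ge1$ large and $\eta$ small, and then take $n$ large. The constants $c,C$ do not depend on these choices. By (3.7),

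$$\|v\|_1\le C\eta n,\qquad R\le C\eta n.\tag{3.8}$$

Choose $\Lambda$ so that the bound in Lemma 2(c) is at most $t/2$ whenever $k>\Lambda R$. This is possible because $R\ge\max(M,\sqrt n)$.

*Step 1. If $h$ has scale $k\le\Lambda R$ and $P_k$ fails, then $D(h)\ge c_1R/\Lambda$, where $c_1>0$ is a constant.*

Put $\mathcal E=n/k+H$. We first show that

$$R\le C\Lambda\mathcal E,\qquad N/k\le C\Lambda^2\mathcal E.\tag{3.9}$$

Suppose $k\ge\ell$. Every index is regular, so $k\mathcal E\ge c(n+|v|^2)$. By Lemma 2(a), $R^2\le Cn+\ell L^2+|v|^2$. Moreover $\ell L^2\le R^2/2$, because $N\le\Lambda^2R^2$. Hence $R^2\le Ck\mathcal E\le C\Lambda R\mathcal E$.

Suppose $k<\ell$. If $R\le n/k$, then $R\le\mathcal E$. Otherwise (3.7) gives $M\ge cR>\eta n/k$. The index of the largest error then belongs to $B$, and it is regular because $E_1$ fails. So $H\ge cR^2/k\ge cR$.

This proves the first inequality in (3.9). The second follows from $N/k\le n/k+\Lambda R$.

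Now consider the linear term. Isolated indices occur only when $k<\ell$, and they are irregular. By (3.3), (3.8), Lemma 2(a) and the failure of $E_1$,

$$|\langle g,v\rangle|\le C\eta k+C\,1_{\{k<\ell\}}\big(J\eta n/k+n^{4/5}\big)\le C\eta N/k .$$

For the quadratic term, take distinct $i,j\in B$ with $G_{ij}\ne0$, labelled so that $|e_i|\le|e_j|$. These indices are close and not isolated, and

$$2|G_{ij}e_ie_j|\le\frac{d_je_j^2}{2J}+\frac{2J\,G_{ij}^2e_i^2}{d_j}.$$

If $j$ is regular, (3.5) and the failure of $P_k$ bound the last term by $Ce_i^2/k\le C\eta N/k$. If $j$ is irregular, (3.2), (3.5) and the failure of $E_2$ bound it by $C\tau_j^2e_i^2\le C\eta n/k$. At most $J$ indices occur in such pairs, so

$$v^TGv\ge H/2-C\eta N/k .$$

Lemmas 1(c) and 2(b) now give
$$D(h)\ge c\mathcal E-C\eta N/k-\varepsilon_n(N/k+H).$$
By (3.9), Step 1 follows for small $\eta$ and large $n$.

*Step 2. We have $D(\hat h)<\min(1,c_1/\Lambda)\,R$.*

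Take $h'=\Lambda'R/n$, which is at most $2$ by (3.8). Its scale $k'$ lies in $[\Lambda'R,2\Lambda'R)$, so every index is regular. At this bandwidth,

$$|b|^2\le Ck'^2/n,\qquad\operatorname{tr}G\le Cn/k',\qquad|\langle g,v\rangle|\le C\eta k',\qquad H+|v^TGv|\le CR^2/k' .$$

The last bound uses Lemma 2(a). By Lemma 2(b) and (3.8),

$$D(\hat h)\le D(h')\le CR\,\big(1/\Lambda'+\Lambda'^2\eta+\Lambda'\varepsilon_n\big).$$

Choose $\Lambda'$ large and then $\eta$ small.

*Step 3. Conclusion.* Let $k$ be the scale of $\hat h$. When the window at $x$ is nonempty, let $\beta$ be the average of $r(X_j)-r(x)$ over it. Choose $h_0\in(0,1)$, depending only on $t$ and $r$, so that $\hat h\le h_0$ implies $|\beta|\le t/2$.

Suppose $k\le\Lambda R$. Steps 1 and 2 force $P_k$. By (3.8), $\hat h\le C\Lambda\eta\le h_0$. An estimation error exceeding $t$ therefore forces $U_k$ as well.

Suppose $k>\Lambda R$. The average error in the window is at most $t/2$ in absolute value, so it suffices to prove $|\beta|\le t/2$. We may assume $\hat h>h_0$.

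Fix $\delta\in(0,1)$ and let $|X_i-x|\le\delta$. By Lemma 1(a), the set of neighbours of $i$ and the window at $x$ each contain at least $ch_0n$ indices. They differ in at most $C\delta n$ indices. Hence $|b_i-\beta|\le C\delta/h_0$, which is at most $t/4$ for a suitable $\delta$ depending only on $t$ and the model.

If $|\beta|>t/2$, it follows that $|b|^2\ge c\delta t^2n$. Lemma 2(b), (3.5) and (3.8) then give
$$D(\hat h)\ge c\delta t^2n-C\eta n/h_0-o(n).$$
For small $\eta$ this contradicts $D(\hat h)<R\le C\eta n$. $\square$

### 3.2. Proof of Theorem 2

Constants may now depend on $t$ and $\eta$.

*Proof of (2.2).* We may take $t\le1$. Put $\Psi_n=E[V\min(1,V/n)^q]$. Then $n^{-q}\le C\Psi_n$, and for every $a\ge1$,

$$E[V;V>n/a]\le a^q\Psi_n,\qquad nP(V>n/a)\le a^{q+1}\Psi_n.\tag{3.10}$$

Thus $P(\Omega^c)+P(E_0)\le C\Psi_n$. The errors are independent of the design, so (3.4) and (3.10) give

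$$P(E_1)\le C\Psi_n\sum_kk^{q+1}e^{-ck}\le C\Psi_n,$$

$$P(E_2)\le C\Psi_n\sum_kn\,E\big[(k\tau_1^2)^{q+1};\ 1\text{ irregular},\ |X_1-X_2|\le k/n\big]\le C\Psi_n .$$

All sums over $k$ run over powers of two.

By Lemma 3, it remains to bound $\sum_kP(P_k\cap U_k)$. First consider pairs in $P_k$ having a member within $k/n$ of $x$. Their total contribution is at most

$$C\sum_kk^2P\big(V>\eta\max(n,k^2)\big)\le CE[V;V>\eta n]\le C\Psi_n .$$

For any other pair, deleting its two observations does not affect $U_k$. Let $\psi(k)$ be the probability of $U_k$ for the remaining $n-2$ observations. By independence, these pairs contribute at most

$$C\sum_knk\,P(V>\eta n)\,\psi(k)\le C\Psi_n\sum_kk\,\psi(k).$$

For $k\ge2$, every window of scale $k$ at $x$ contains at least $c_0k$ points, except with probability $Ce^{-ck}$. The errors remain i.i.d. when ordered by the distance of their design points from $x$. Hence

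$$\psi(k)\le Ce^{-ck}+\varphi_{t/2}(c_0k).\tag{3.11}$$

The function $\varphi_{t/2}$ is nonincreasing, and it is summable by (1.3) with $p=2$. So $\sum_kk\psi(k)$ is bounded uniformly in $n$, and (2.2) follows.

*Proof of (2.3).* Here only $E|e|<\infty$ is assumed. Put $C_1=E|Y|+1$. For constants $\Gamma$ large and $\delta$ small, let $A_1$ be the event that the following three conditions hold.

1. $|e_1|>\Gamma n$.
2. $\Omega_0$ holds, and
$$\sum_{j\ge2}|Y_j|\le C_1n,\qquad\sum_{\substack{j\ge2\\|X_j-X_1|\le\ell/n}}|Y_j|\le\sqrt n,\qquad\sum_{\substack{2\le i<j\\|X_i-X_j|\le\ell/n}}|Y_iY_j|\le n^{3/2}.$$
3. $|X_1-x|\le\delta$, another sample point lies within $1/n$ of $X_1$, and no sample point lies within $1/n$ of $x$.

Condition 2 has probability tending to one, by the law of large numbers and Markov's inequality. Condition 3 has probability bounded below. Both are independent of $e_1$, so $P(A_1)\ge c\bar F(\Gamma n)$.

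On $A_1$, put $y=|Y_1|\ge\Gamma n/2$. For $k\ge\ell$ and $\Gamma$ large, (3.5) gives
$$cy^2/k\le\mathbf Y^TG\mathbf Y\le Cy^2/k .$$
If $k<\ell$ and the index $1$ is not isolated, then
$$\mathbf Y^TG\mathbf Y\ge cy^2/\ell^2-8y\sqrt n-8n^{3/2}\ge c'y^2/\ell^2 .$$

Compare these bounds with the value at $h=2$, using (3.1). Either $1$ is isolated at $\hat h$, or $\hat h\ge c_2$ for a constant $c_2>0$ independent of $\delta$. Take $\delta=c_2/2$.

In the first case $\hat h<2/n$, the window at $x$ is empty, and the estimation error is $|r(x)|>t$. In the second case the window contains $X_1$, so $|\hat r_n(x)|\ge y/n-C_1>2|r(x)|$ for $\Gamma$ large.

The analogous events $A_1,\dots,A_n$ are disjoint once $\Gamma>2C_1$. Summing their probabilities proves (2.3).

*Proof of (2.4).* Let $y\ge\Gamma\sqrt n$. Choose a sign such that $P(y<\pm e\le2y)\ge\frac12P(y<|e|\le2y)$. Let $A_{12}$ be the event that:

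1. both $\pm e_1$ and $\pm e_2$ lie in $(y,2y]$, and $\sum_{j\ge3}e_j^2\le2\sigma^2n$;
2. $|X_1-X_2|\le1/n$, no third point lies within $2/n$ of $X_1$, and at least $32$ further points lie within $3/n$ of $X_1$;
3. no sample point lies within $4/n$ of $x$.

Restrict $X_1$ to a fixed interval away from $0$, $1$ and $x$. The conditions on $X_3,\dots,X_n$ then concern three disjoint sets with probabilities of order $1/n$. Hence
$$P(A_{12})\ge cn^{-1}P(y<|e|\le2y)^2 .$$

Put $a=(e_1,e_2,0,\dots,0)$. By (3.2), $G$ has operator norm at most $5$, and by (3.3), $|b|+|g|\le C\sqrt n$. So on $A_{12}$, for $\Gamma$ large and every $h$,
$$|D(h)-a^TGa|\le C(n+y\sqrt n)\le y^2/4 .$$

At $h=2/n$ we have $a^TGa=e_1^2+e_2^2-4e_1e_2\le-3y^2/2$. For $h\ge8/n$ we have $a^TGa\ge-2e_1e_2(1/\nu_1+1/\nu_2)\ge-y^2/2$. Thus $\hat h<8/n$, and the window at $x$ is empty.

The $\binom n2$ analogous events are disjoint once $\Gamma^2>2\sigma^2$. This proves (2.4).

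*Proof of (2.5).* The function $\chi(y)=\bar F(y)+\bar F(\sqrt y)^2$ is regularly varying with index $-p$, and $P(V>y)\le\chi(y)$. For $q>p-1$, Karamata's theorem (Bingham, Goldie and Teugels, 1987, §1.5) gives

$$\Psi_n=n^{-q}E[V^{q+1};V\le n]+E[V;V>n]\le Cn\chi(n).$$

The reverse bound on $\pi_n(t)$ follows from (2.3), (2.4) and $P(y<|e|\le2y)\sim(1-2^{-p})\bar F(y)$. $\square$

### 3.3. Proof of Theorem 1

Suppose $E|e|^p<\infty$. Since $V\le|e_1|+|e_1e_2|$, we have $EV^p<\infty$. For $q>p-1$,
$$\sum_nn^{p-2}\min(1,V/n)^q\le CV^{p-1}.$$
So (2.2) gives $\sum_nn^{p-2}\pi_n(t)<\infty$.

Conversely, suppose the series converges for some $t<|r(x)|$. Then (2.3) gives $\sum_nn^{p-1}\bar F(Cn)<\infty$, which means $E|e|^p<\infty$. $\square$

### 3.4. Proof of the Proposition

*Proof of (a).* Consider the event that $|X_1-x|\le\zeta h_n/2$, $|e_1|>\Gamma k_n$, and
$$\sum_{j\ge2}(1+|Y_j|)\,1_{\{|X_j-x|\le\lambda h_n/2\}}\le C_2k_n .$$
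By Markov's inequality, the last condition has probability at least $1/2$ for a suitable $C_2$. The event therefore has probability at least $ch_n\bar F(\Gamma k_n)$.

On this event, for $\Gamma$ large,
$$|r_n(x;\tilde h_n)|\ge\frac{\Gamma k_n-\|r\|_\infty-C_2k_n}{C_2k_n+1}>|r(x)|+t .$$
The $n$ analogous events are disjoint for $\Gamma$ large, which proves (a). The constants can be chosen uniformly over all error laws with $E|e|\le1$.

*Proof of (b).* The series $\sum_nn^{4/5}\bar F(Cn^{4/5})$ converges if and only if $E|e|^{9/4}<\infty$. So (a) gives necessity.

For sufficiency, the bias tends to zero uniformly over the allowed bandwidths. The argument for (3.11) then bounds the error probability by $Ce^{-ck_n}+\varphi_{t/2}(ck_n)$. Finally,
$$\sum_n\varphi_{t/2}(cn^{4/5})\le C+C\sum_mm^{1/4}\varphi_{t/2}(m),$$
which is finite by (1.3) with $p=9/4$.

*Proof of (c).* Take $t=1$ and the uniform constant $C$ from (a). Put $\Phi(y)=\sum_nk_n1_{\{Ck_n<y\}}$, so that $\sum_nk_n\bar F(Ck_n)=E\Phi(|e|)$.

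If $\Phi(y)=O(y^2)$, a dyadic decomposition gives $\#\{n:k_n<y\}=O(y)$. This contradicts $k_n=o(n)$. Hence there are $1\le y_1<y_2<\cdots$ with $\Phi(y_i)\ge2^iy_i^2$.

Give each of the points $\pm y_i$ the mass $2^{-i-1}y_i^{-2}$, and put any remaining mass at $0$. Then $Ee^2=1$ and $E\Phi(|e|)=\infty$. By (a), complete convergence fails. $\square$

## References

BAUM L.E. and KATZ M. (1965): Convergence rates in the law of large numbers, Transactions of the American Mathematical Society 120, 108–123.

BINGHAM N.H., GOLDIE C.M. and TEUGELS J.L. (1987): Regular Variation, Cambridge University Press.

COLLOMB G., SARDA P. and VIEU P. (1985): Weak pointwise consistency of the cross validatory window estimate in non parametric regression estimation, Commentationes Mathematicae Universitatis Carolinae 26, 789–798.

EINMAHL U. and MASON D.M. (2005): Uniform in bandwidth consistency of kernel-type function estimators, Annals of Statistics 33, 1380–1403.

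ERDŐS P. (1949): On a theorem of Hsu and Robbins, Annals of Mathematical Statistics 20, 286–291.

FREEDMAN D.A. (1975): On tail probabilities for martingales, Annals of Probability 3, 100–118.

FUK D.Kh. and NAGAEV S.V. (1971): Probability inequalities for sums of independent random variables, Theory of Probability and its Applications 16, 643–660.

GREBLICKI W., KRZYŻAK A. and PAWLAK M. (1984): Distribution-free pointwise consistency of kernel regression estimate, Annals of Statistics 12, 1570–1575.

GYÖRFI L., KOHLER M., KRZYŻAK A. and WALK H. (2002): A Distribution-Free Theory of Nonparametric Regression, Springer.

HALL P. (1984): Asymptotic properties of integrated square error and cross-validation for kernel estimation of a regression function, Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 67, 175–196.

HÄRDLE W. and MARRON J.S. (1985): Optimal bandwidth selection in nonparametric regression function estimation, Annals of Statistics 13, 1465–1481.

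HSU P.L. and ROBBINS H. (1947): Complete convergence and the law of large numbers, Proceedings of the National Academy of Sciences USA 33, 25–31.

LEUNG D.H.-Y. (2005): Cross-validation in nonparametric regression with outliers, Annals of Statistics 33, 2291–2310.

LI K.-C. (1984): Consistency for cross-validated nearest neighbor estimates in nonparametric regression, Annals of Statistics 12, 230–240.

McDIARMID C. (1989): On the method of bounded differences, in Surveys in Combinatorics, Cambridge University Press, 148–188.

NADARAYA E.A. (1964): On estimating regression, Theory of Probability and its Applications 9, 141–142.

WATSON G.S. (1964): Smooth regression analysis, Sankhyā, Series A, 26, 359–372.

WONG W.H. (1983): On the consistency of cross-validation in kernel nonparametric regression, Annals of Statistics 11, 1136–1141.
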